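\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\dualproj}[1]{\mathbf{P}_{#1}^{\perp}}
\newcommand{\norm}[1]{\|#1\|_2}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\title{A Short Proof of the Recovery Guarantees for the Modified Multiple OLS (m$^2$OLS) Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The modified multiple orthogonal least squares (m$^2$OLS) algorithm of Mukhopadhyay, Satpathi and Chakraborty builds the support of a $K$-sparse signal by repeatedly preselecting $N$ columns of the measurement matrix and keeping $L$ of them. Its recovery guarantees were originally proved by following a correct index through both stages, with a separate analysis of the first iteration. This paper gives a short proof that starts from the definition of the restricted isometry property. The two stages together act as a single weak correlation rule, and one estimate then covers every iteration, with or without noise. Both original theorems are obtained in full. The proof also lowers the required isometry order from $LK+N-L+1$ to $LK+1$, so that the guarantee no longer depends on $N$.
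\end{abstract}

\begin{IEEEkeywords}
Compressive sensing, m$^2$OLS, weak greedy selection, restricted isometry property
\end{IEEEkeywords}

\section{Introduction}
A basic task in compressive sensing is to find a vector $\bm{x}\in\mathbb{R}^n$ with at most $K$ nonzero entries from $m<n$ measurements $\bm{y}=\bPhi\bm{x}+\bm{e}$, where $\bm{e}$ is noise. Greedy algorithms do this by growing an estimate of the support. Orthogonal matching pursuit (OMP)~\cite{tropp} adds the column of $\bPhi$ best correlated with the current residual, while orthogonal least squares (OLS)~\cite{chen} adds the column that reduces the residual energy most. Generalized OMP (gOMP)~\cite{gomp} and multiple OLS (mOLS)~\cite{mols} are the versions that add $L$ columns at a time.

To lower the cost of mOLS, Mukhopadhyay \emph{et al}~\cite{source} introduced m$^2$OLS, which applies the mOLS rule only to the $N$ best correlated columns. Their main result states that $K$ iterations suffice when the restricted isometry constant of order $LK+N-L+1$ is below $\sqrt{L}/(\sqrt{K+L}+\sqrt{L})$ and the noise, if any, is small enough. Li \emph{et al}~\cite{lcw} later studied m$^2$OLS under three noise models. For the single-stage algorithms, sharp or nearly sharp conditions have been found by Mo~\cite{mo} (OMP), Wen \emph{et al}~\cite{wengomp,wenols} (gOMP and OLS), Kim \emph{et al}~\cite{kws} (OLS), and Kim and Shim~\cite{ks} (mOLS).

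In this paper, we show that there is no need to establish success of the two stages separately. A rejected column loses either on correlation or on energy reduction. These two scores agree up to a factor close to one, so in both cases every selected column is almost as well correlated with the residual as the rejected one. On the other hand, the vector of correlations is close to the current estimation error. An iteration that finds no new correct index is incompatible with these two facts, as an application of the Cauchy--Schwarz inequality in the plane shows.

\section{Preliminaries}
We keep the notation of~\cite{source}. The columns $\bm{\phi}_1,\dots,\bm{\phi}_n$ of $\bPhi\in\mathbb{R}^{m\times n}$ have unit norm, and the superscript $t$ denotes the transpose. The support of $\bm{x}$ is $T$, with $|T|\le K$. We leave aside the trivial case $\bm{x}=\bm{0}$ and put $x_{\min}=\min_{j\in T}|x_j|$. For an index set $U$, we write $\bm{v}_U$ and $\bPhi_U$ for the entries of $\bm{v}$ and the columns of $\bPhi$ indexed by $U$, and $\dualproj{U}$ for the projection onto the orthogonal complement of those columns.

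The restricted isometry constant $\delta_s$ is the least $\delta\ge0$ for which the restricted isometry property (RIP)
\[
(1-\delta)\norm{\bm{v}}^2\le\norm{\bPhi\bm{v}}^2\le(1+\delta)\norm{\bm{v}}^2
\]
holds for all $\bm{v}$ with at most $s$ nonzero entries. It is nondecreasing in $s$. If $|U|\le s$ and $\delta\ge\delta_s$, the definition places the eigenvalues of $\bPhi_U^t\bPhi_U$ in $[1-\delta,1+\delta]$. In terms of operator norms,
\begin{equation}\label{eq:rip}
\norm{\bPhi_U^t\bPhi_U-\bm{I}}\le\delta,\qquad \norm{\bPhi_U^t}\le\sqrt{1+\delta}.
\end{equation}

\section{The m$^2$OLS Algorithm}
\begin{table}[ht!]
\centering
\begin{tabular}{lp{11cm}}
\hline
\textbf{Input:} & $\bm{y}$, $\bPhi$, $K$, and integers $1\le L\le N\le n$.\\
\textbf{Initialize:} & $T^0=\emptyset$, $\bm{x}^0=\bm{0}$, $\bm{r}^0=\bm{y}$.\\
\textbf{For} & $k=0,\dots,K-1$:\\
\quad\emph{Preselect:} & $S^{k+1}$ indexes $N$ entries of $\bPhi^t\bm{r}^k$ of largest magnitude.\\
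\quad\emph{Identify:} & $h^{k+1}$ minimizes $\sum_{i\in\Lambda}\norm{\dualproj{T^k\cup\{i\}}\bm{y}}^2$ over $\Lambda\subseteq S^{k+1}$ with $|\Lambda|=L$.\\
\quad\emph{Augment:} & $T^{k+1}=T^k\cup h^{k+1}$.\\
\quad\emph{Estimate:} & $\bm{x}^{k+1}$ minimizes $\norm{\bm{y}-\bPhi\bm{u}}$ over $\bm{u}$ supported in $T^{k+1}$.\\
\quad\emph{Update:} & $\bm{r}^{k+1}=\bm{y}-\bPhi\bm{x}^{k+1}=\dualproj{T^{k+1}}\bm{y}$.\\
\textbf{Output:} & The set $\hat T$ indexing $K$ entries of largest magnitude of the last estimate, and the least squares fit $\hat{\bm{x}}$ supported in $\hat T$.\\
\hline
\end{tabular}
\caption{The m$^2$OLS algorithm of~\cite{source}}
\label{tab:alg}
\end{table}

Table~\ref{tab:alg} lists the steps of the algorithm. Ties may be broken arbitrarily, and the assumption $L\le K$ made in~\cite{source} will not be needed. The loop in~\cite{source} can also be left early, once $\norm{\bm{r}^k}$ falls below a threshold $\epsilon$. Any recovery theorem presupposes that this does not happen prematurely. We therefore take $\epsilon=0$, and give admissible positive thresholds at the end of the Appendix.

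For a fixed $k$, the two stages rank the columns by the magnitude of the correlation $c_i$ and by the energy reduction $g_i$ respectively, where
\[
\bm{c}=\bPhi^t\bm{r}^k,\qquad g_i=\norm{\bm{r}^k}^2-\norm{\dualproj{T^k\cup\{i\}}\bm{y}}^2 .
\]
Both $c_i$ and $g_i$ vanish for $i\in T^k$.

\subsection{Lemma (Existing)}
The next lemma combines the usual formula for the OLS score~\cite{rebollo} with a standard bound on its denominator (see~\cite[Eq.~(16)]{wenols}). We include the proof.

\begin{lem}\label{lem:scores}
Let $\delta_{LK+1}\le\delta<1$ and $0\le k<K$. Then $(1-\delta)g_i\le c_i^2\le g_i$ for every $i$.
\end{lem}
\begin{proof}
We may assume $i\notin T^k$. The vector $\bm{\psi}=\dualproj{T^k}\bm{\phi}_i$ equals $\bPhi\bm{v}$ for some $\bm{v}$ supported in $T^k\cup\{i\}$ with $v_i=1$. Hence $1-\delta\le\norm{\bm{\psi}}^2\le\norm{\bm{\phi}_i}^2=1$. Adding $\bm{\phi}_i$ enlarges the span of $\bPhi_{T^k}$ by the orthogonal direction $\bm{\psi}$, so $g_i=\langle\bm{\psi},\bm{y}\rangle^2/\norm{\bm{\psi}}^2=c_i^2/\norm{\bm{\psi}}^2$.
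\end{proof}

\section{Signal Recovery Using m$^2$OLS}
The only property of the two selection stages that we use is the following.

\begin{lem}\label{lem:weak}
Let $\delta_{LK+1}\le\delta<1$ and $0\le k<K$. If $i\in h^{k+1}$ and $j\notin h^{k+1}$, then $c_i^2\ge(1-\delta)c_j^2$.
\end{lem}
\begin{proof}
If $j\notin S^{k+1}$, the preselection rule gives $c_i^2\ge c_j^2$. If $j\in S^{k+1}$, then $g_i\ge g_j$, since otherwise exchanging $i$ for $j$ would improve $h^{k+1}$. Lemma~\ref{lem:scores} then gives $c_i^2\ge(1-\delta)g_i\ge(1-\delta)g_j\ge(1-\delta)c_j^2$.
\end{proof}

We now state the two guarantees of Mukhopadhyay \emph{et al}, writing $R=LK+N-L+1$.

\begin{thm}[{\cite[Theorem 4.1]{source}}]\label{thm:noiseless}
Let $\bm{y}=\bPhi\bm{x}$ with $\bm{x}$ $K$-sparse. If
\begin{equation}\label{eq:ric}
\delta_R<\frac{\sqrt{L}}{\sqrt{K+L}+\sqrt{L}},
\end{equation}
then m$^2$OLS returns $\hat{\bm{x}}=\bm{x}$ after at most $K$ iterations.
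\end{thm}

The noisy guarantee is expressed through the signal-to-noise ratio $snr=\norm{\bPhi\bm{x}}^2/\norm{\bm{e}}^2$ and the minimum-to-average ratio $\kappa=\sqrt{K}\,x_{\min}/\norm{\bm{x}}$.

\begin{thm}[{\cite[Theorem 4.2]{source}}]\label{thm:noisy}
Let $\bm{y}=\bPhi\bm{x}+\bm{e}$ with $\bm{x}$ $K$-sparse. If \eqref{eq:ric} holds and
\begin{equation}\label{eq:snr}
\sqrt{snr}>\frac{(1+\delta_R)(\sqrt{L}+\sqrt{K})\sqrt{K}}{\kappa\left(\sqrt{L(1-2\delta_R)}-\delta_R\sqrt{K}\right)},
\end{equation}
then $T\subseteq T^K$.
\end{thm}

Both are special cases of one statement, whose hypothesis does not involve $N$.

\begin{thm}\label{thm:main}
Let $\bm{y}=\bPhi\bm{x}+\bm{e}$ with $\bm{x}$ $K$-sparse, let $\delta\ge\delta_{LK+1}$, and put $\theta=\sqrt{L}/(\sqrt{K}+\sqrt{L})$. If
\begin{equation}\label{eq:main}
(\theta-\delta)\,x_{\min}>\sqrt{1+\delta}\,\norm{\bm{e}},
\end{equation}
then $T\subseteq T^K$. If moreover $\bm{e}=\bm{0}$, then $\hat{\bm{x}}=\bm{x}$.
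\end{thm}
\begin{proof}[Proof of Theorems~\ref{thm:noiseless}--\ref{thm:main}]
See the Appendix.
\end{proof}

Thus $\delta_{LK+1}<\sqrt{L}/(\sqrt{K}+\sqrt{L})$ ensures noiseless recovery for every $N$, from $N=L$ (gOMP) to $N=n$ (mOLS).

The value of $\theta$ enters the proof of Theorem~\ref{thm:main} only through the inequality $1+\rho^2/w\le\theta^{-2}$, where $\rho=\sqrt{K/L}$ and $w=1-\delta$ is the factor in Lemma~\ref{lem:weak}. A better factor therefore gives a better constant, as in the following two cases. Neither is needed for the theorems above.
\begin{itemize}
\item If $N=L$, only the first case of Lemma~\ref{lem:weak} occurs, so we may take $w=1$ and $\theta=(1+\rho^2)^{-1/2}$. This gives the noiseless gOMP condition $\delta_{LK+1}<1/\sqrt{K/L+1}$ of Wen \emph{et al}~\cite{wengomp}.
\item For unit-norm columns, $i\notin S$ and $\delta_{|S|+1}<1$, it is shown in \cite[Lemma 3]{wenols} that $\norm{\dualproj{S}\bm{\phi}_i}^2\ge1-\delta_{|S|+1}^2$. Using this in Lemma~\ref{lem:scores} gives $w=1-\delta^2$. When $\delta^2<1/(\rho^2+2)$, we then have $1+\rho^2/w<1+\rho^2(\rho^2+2)/(\rho^2+1)<\rho^2+2$. Hence Theorem~\ref{thm:main} also holds with $\theta=\sqrt{L/(K+2L)}$, for every $N$.
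\end{itemize}

Several ideas in the proof come from earlier work. Treating OLS as a weak form of OMP under the RIP appears in Foucart~\cite{foucart}. Weak rules that select several columns were studied by Liu and Temlyakov~\cite{liu}, and a $K$-step RIP analysis of weak OMP was given by Yang and de Hoog~\cite{yang}. The use of $\bPhi^t\bm{r}^k$ as a proxy for $\bm{x}-\bm{x}^k$ is familiar from Needell and Tropp~\cite{cosamp}. Counting one new correct index per iteration is the scheme of~\cite{gomp,mols,source}. What we add is the absorption of the preselection stage into the weak rule (Lemma~\ref{lem:weak}), and the estimate \eqref{eq:far}, which takes the place of separate bounds on correct and incorrect correlations.

\section{Comparative Analysis of the Proofs}
The proof in~\cite{source} derives four success conditions: one for each stage at the first iteration, and one for each stage at later iterations. Each needs a lower bound for the correct indices and an upper bound for the incorrect ones, and the four must then be merged. It draws on five quoted RIP lemmas, a lemma on the identification step, an averaging lemma with the cases $N\le K$ and $N>K$, and estimates imported from analyses of gOMP. The present proof has one success condition and relies only on \eqref{eq:rip} and the two lemmas proved above. It never applies the RIP to the whole preselected set, which is why $N$ disappears.

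The sharper single-stage analyses in~\cite{mo,wengomp,wenols} rest on an identity for a difference of two squared norms with a tuned parameter. Those in~\cite{wengomp,wenols,kws} also use the RIP of the projected matrix $\dualproj{T^k}\bPhi$, applied to specially chosen test vectors. Neither device is needed here, even to reach the gOMP constant of~\cite{wengomp}, and the noise is carried by a single term in \eqref{eq:near}. The full texts of~\cite{lcw,ks} were not available to us, so we make no detailed comparison with their arguments or constants. We do not claim that our constants are optimal.

\section{Conclusion}
We have reproved the noiseless and noisy recovery theorems for m$^2$OLS by viewing its two stages as one weak correlation rule. The argument treats all iterations alike and shows that an RIP of order $LK+1$ is enough, however many columns are preselected.

\appendix[Proofs of Theorems~\ref{thm:noiseless}, \ref{thm:noisy} and \ref{thm:main}]
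We first prove Theorem~\ref{thm:main}. Put $\rho=\sqrt{K/L}$, so that $\theta=1/(1+\rho)$. Condition \eqref{eq:main} forces $\delta<\theta$, that is, $1-\delta>\rho/(1+\rho)$. Therefore
\begin{equation}\label{eq:theta}
1+\frac{\rho^2}{1-\delta}\le1+\rho+\rho^2\le\theta^{-2}.
\end{equation}

\subsubsection{Success at the $(k+1)^{\mathrm{th}}$ iteration}
Let $0\le k<K$, $|T\cap T^k|\ge k$ and $T\not\subseteq T^k$. We claim that $h^{k+1}$ contains an index of $T\setminus T^k$. Suppose it does not, and set
\[
\bm{z}=\bm{x}-\bm{x}^k,\qquad V=T\cup T^k,\qquad U=V\cup h^{k+1}.
\]
The vector $\bm{z}$ is supported in $V$ and agrees with $\bm{x}$ on $T\setminus T^k$, so $\norm{\bm{z}}\ge x_{\min}$. Also $|U|\le K+(L-1)k+L\le LK+1$. Since $\bm{r}^k=\bPhi_U\bm{z}_U+\bm{e}$, \eqref{eq:rip} gives
\begin{equation}\label{eq:near}
\norm{\bm{c}_U-\bm{z}_U}=\norm{(\bPhi_U^t\bPhi_U-\bm{I})\bm{z}_U+\bPhi_U^t\bm{e}}\le\delta\norm{\bm{z}}+\sqrt{1+\delta}\,\norm{\bm{e}}.
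\end{equation}
Next, $\bm{c}$ vanishes on $T^k$, and $h^{k+1}\cap V\subseteq T^k$ by supposition. Lemma~\ref{lem:weak} therefore yields
\[
\norm{\bm{c}_{U\setminus V}}^2=\sum_{i\in h^{k+1}}c_i^2\ \ge\ L(1-\delta)\max_{j\in T\setminus T^k}c_j^2\ \ge\ \frac{L(1-\delta)}{K}\norm{\bm{c}_V}^2 .
\]
By the triangle inequality, followed by Cauchy--Schwarz in $\mathbb{R}^2$ and \eqref{eq:theta},
\begin{align}
\norm{\bm{z}}&\le\norm{\bm{c}_V-\bm{z}_V}+\norm{\bm{c}_V}
\le\norm{\bm{c}_V-\bm{z}_V}+\frac{\rho}{\sqrt{1-\delta}}\norm{\bm{c}_{U\setminus V}}\nonumber\\
&\le\theta^{-1}\left(\norm{\bm{c}_V-\bm{z}_V}^2+\norm{\bm{c}_{U\setminus V}}^2\right)^{1/2}=\theta^{-1}\norm{\bm{c}_U-\bm{z}_U}.\label{eq:far}
\end{align}
Together, \eqref{eq:near} and \eqref{eq:far} give $(\theta-\delta)\norm{\bm{z}}\le\sqrt{1+\delta}\,\norm{\bm{e}}$. As $\norm{\bm{z}}\ge x_{\min}$, this contradicts \eqref{eq:main} and proves the claim.

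\subsubsection{Overall success}
By the claim and induction from $k=0$, we have $|T\cap T^k|\ge\min\{k,|T|\}$ for $0\le k\le K$. Hence $T\subseteq T^K$. If $\bm{e}=\bm{0}$, the least squares fit on any set of at most $LK$ indices containing $T$ is $\bm{x}$, because the corresponding columns are linearly independent. So $\bm{x}^k=\bm{x}$ as soon as $T\subseteq T^k$. It follows that $T\subseteq\hat T$ and $\hat{\bm{x}}=\bm{x}$, which proves Theorem~\ref{thm:main}.

For the other two theorems, take $\delta=\delta_R$. This is allowed because $R\ge LK+1$.
\begin{itemize}
\item \emph{Noiseless case.} Condition \eqref{eq:ric} implies $\delta<\theta$, which is \eqref{eq:main} for $\bm{e}=\bm{0}$. Theorem~\ref{thm:noiseless} follows.
\item \emph{Noisy case.} Condition \eqref{eq:ric} reads $\delta\sqrt{K+L}<(1-\delta)\sqrt{L}$, and squaring gives $\delta^2K<L(1-2\delta)$. Since $\sqrt{1-2\delta}\le1-\delta$,
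\[
0<\sqrt{L(1-2\delta)}-\delta\sqrt{K}\le(\sqrt{K}+\sqrt{L})(\theta-\delta).
\]
For $\bm{e}\ne\bm{0}$, the RIP and \eqref{eq:snr} now give
\[
\frac{\sqrt{1+\delta}\,\norm{\bm{x}}}{\norm{\bm{e}}}\ge\sqrt{snr}>\frac{(1+\delta)\sqrt{K}}{\kappa(\theta-\delta)}=\frac{(1+\delta)\norm{\bm{x}}}{(\theta-\delta)\,x_{\min}},
\]
which is \eqref{eq:main}. Theorem~\ref{thm:noisy} follows. \hfill$\square$
\end{itemize}

\emph{Remark (positive thresholds).} As long as $T\not\subseteq T^k$, we have $\norm{\bm{r}^k}=\norm{\bPhi\bm{z}+\bm{e}}\ge\sqrt{1-\delta}\,x_{\min}-\norm{\bm{e}}$. This bound is positive by \eqref{eq:main}, since $\theta-\delta\le\sqrt{1-\delta}$. All three theorems therefore remain valid, with the final support estimate in place of $T^K$, for any stopping threshold $\epsilon\le\sqrt{1-\delta}\,x_{\min}-\norm{\bm{e}}$.

\end{document}
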